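# IDENTIFIABILITY OF ROUGH CANONICAL SURFACES IN HYBRID MIXTURES FOR FUNCTIONAL DATA

Claude

*Autonomous unpublished manuscript*

**Abstract:** In a hybrid mixture, each observed function is assembled from pieces of $k$ canonical functions. The distribution of the data at a location reveals the canonical values there, but not the function to which each value belongs. We show that, on a cube of dimension $d\ge2$, these unordered values determine $k$ independent Gaussian surfaces up to one global permutation, within a set of prior probability one. We assume Hölder continuity and a local nondegeneracy condition, which hold for Matérn processes of every smoothness $\nu>0$. The statement is false on an interval. Outside a set of small prior probability, the recovery has a polynomial modulus of continuity. As a consequence, the posterior of the canonical surfaces contracts in supremum norm at a polynomial rate, on average over the prior, if the noise variance is bounded and the label probabilities are unlikely to be very small. The main step is a proof that such a Gaussian field, however rough, changes sign a finite expected number of times along ordered crossings of a rectangle.

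**Key words and phrases:** Dirichlet labeling process, Gaussian processes, identifiability, nodal domains, posterior contraction, sign retrieval.

## 1. Introduction

Mixture models for functional data often describe a large collection of curves or surfaces through a few canonical ones. In the hybrid models of Duan, Guindani, and Gelfand (2007) and Petrone, Guindani, and Gelfand (2009), a realization may follow different canonical functions on different parts of the domain. The Dirichlet labeling process of Nguyen and Gelfand (2011) is a prior for this local allocation. Much of the appeal of these models lies in the interpretation of the canonical functions, so it matters whether the data determine them.

Nguyen and Gelfand (2011, Section 4) proved that the mixing distribution at finitely many locations is identifiable. They pointed out that this does not identify the canonical functions, suggested that smoothness criteria might do so, and left the functional case open. The obstruction is a local form of label switching. Wherever two canonical functions meet, their pieces can be reconnected and the labels changed to match, with no effect on the data. For differentiable functions that meet transversally, reconnection leaves a crease. For the rough Gaussian fields common in spatial statistics there is no derivative to inspect, and the meeting set is a fractal. Two Ornstein-Uhlenbeck curves can even be exchanged after their first meeting without changing their joint law.

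Our contributions are the following. First, we show that for Matérn surfaces *no smoothness criterion is needed*. When $d\ge2$, for every $k$ and every smoothness $\nu>0$, the unordered values determine the canonical surfaces within a set of prior probability one (Theorem 6). This includes the exponential covariance, although the restriction of that field to any line is an Ornstein-Uhlenbeck process. The labeling law is arbitrary, provided that each label has positive probability at each location. Second, the result is quantitative. It gives polynomial posterior contraction for the canonical surfaces, on average over the prior, with no growth restriction linking the numbers of sites and subjects (Theorem 8). Third, both results come from a new fact about rough Gaussian fields. Although the zeros on a line can form a Cantor set, the number of sign changes along ordered crossings of a rectangle has finite mean (Theorem 2). The parity of this number can be read from the absolute value of the field.

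The closest statistical work concerns mixtures of nonparametric regressions. Huang, Li, and Wang (2013) assume differentiable, transversal components, and Kitamura and Laage (2018) use a related non-parallel condition. Aragam and Yang (2023) dispense with derivatives by assuming distinct constant weights and countably many intersections. Here the components may be nowhere differentiable, the weights may be equal or vary arbitrarily, and the intersections are uncountable. For $k=2$ the problem amounts to recovering a function from its absolute value. This has been studied for frames and for spaces of analytic functions (Alaifari et al. (2017); Gröchenig (2020)). For the Gaussian free field on a metric graph it is impossible, since the signs of the nodal domains are independent given the absolute value (Lupu (2016)).

In independent percolation, the number of crossing clusters was bounded by Aizenman (1997). For smooth fields it can be bounded by counting zeros on a line. Neither independence nor smoothness is available here. We use a Gaussian version of the formula of Russo (1981); see Keller, Mossel, and Sen (2012), and Muirhead, Rivera, and Vanneuville (2023) for level shifts in Gaussian percolation. The new ingredient is a family of monotone events, indexed by the area to the left of a crossing, that detects every thin crossing region.

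Section 2 specifies the model. Section 3 studies crossings of rough Gaussian fields. Section 4 treats identifiability and posterior contraction, and Section 5 concludes. Proofs are given in the Appendix.

## 2. Formalizing the Model

Let $D=[0,1]^d$ and fix $k\ge2$. The canonical surfaces $\theta=(\theta_1,\ldots,\theta_k)$ are independent Gaussian processes on $D$, with joint law $G$. Given $\theta$, a labeling law $\mathbf p$ and $\tau>0$, the label functions $L_i:D\to\{1,\ldots,k\}$ are i.i.d. from $\mathbf p$. The observation $Y_i(x)$ is $\theta_{L_i(x)}(x)$ plus independent $N(0,\tau^2)$ noise. Writing $\mathbf p_x(j)=P(L_i(x)=j\mid\mathbf p)$, we have

$$Y_i(x)\mid\theta,\mathbf p,\tau\ \sim\ \sum_{j=1}^k\mathbf p_x(j)\,N(\theta_j(x),\tau^2).\tag{2.1}$$

Under the Dirichlet labeling process, $\mathbf p\sim DP(\alpha\mathbf q)$ and $\mathbf q$ has uniform marginals, so that $\mathbf p_x\sim Dir(\alpha/k,\ldots,\alpha/k)$.

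With $\pi$ ranging over permutations, define

$$\Delta_{\rm loc}(\theta,\theta')=\sup_{x}\min_\pi\max_j|\theta_j(x)-\theta'_{\pi(j)}(x)|,\qquad
\Delta_{\rm glob}(\theta,\theta')=\min_\pi\sup_{x}\max_j|\theta_j(x)-\theta'_{\pi(j)}(x)|.$$

The minimum in $\Delta_{\rm loc}$ is attained by matching values of equal rank. The mixtures (2.1) are informative about $\Delta_{\rm loc}$, while interpretation requires $\Delta_{\rm glob}$.

Fix a smooth $\psi\ge0$, supported in $[-1,1]$, with $\sum_{i\in\mathbb Z}\psi(t-i)=1$. For $0<\rho\le1$, the functions

$$\varphi_{\rho,i}(x)=\prod_{l=1}^d\psi(x_l/\rho-i_l),\qquad i\in\mathbb Z^d,\ x\in D,$$

form a partition of unity. Write $\|\cdot\|$ for the Cameron-Martin (reproducing kernel) norm of a Gaussian process. The process satisfies **Condition (G)** if, for some $H\in(0,1)$ and $\nu>0$,

- (G1) its paths are almost surely Hölder continuous of order $H$;
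- (G2) $\|\varphi_{\rho,i}\|\le C\rho^{-\nu}$ for all $\rho$ and $i$;
- (G3) $H+H/\nu>1$.

**From Section 3 on, $d\ge2$ and all the $\theta_j$ satisfy (G) with the same $H$ and $\nu$.** Their differences then satisfy (G) too, because adding an independent process does not increase Cameron-Martin norms. By (G2) with $\rho=1$, the constant function has finite norm $\|1\|$. In particular, variances are bounded below by $\|1\|^{-2}$.

**Remark.** (1) Consider a process with a Lipschitz mean and a stationary covariance whose spectral density lies between two positive multiples of $(1+|\omega|)^{-d-2\nu}$. Then (G1) holds for every $H<\min(\nu,1)$. The Cameron-Martin norm is at most a multiple of the Sobolev norm of order $\nu+d/2$, which gives (G2). Taking $H$ near $\min(\nu,1)$ gives (G3). Thus every Matérn process qualifies. The squared exponential covariance fails (G2); it belongs to the differentiable setting mentioned in the Introduction.

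(2) The restriction $d\ge2$ is necessary. Let $\theta_1,\theta_2$ be i.i.d. Ornstein-Uhlenbeck processes on $[0,1]$, which satisfy (G). Obtain $\theta'$ by exchanging them after their first meeting. By the strong Markov property $\theta'$ has the law of $\theta$, so both lie almost surely in any given set of probability one. Yet $\Delta_{\rm loc}=0$, and $\Delta_{\rm glob}>0$ with positive probability. Viewing these curves as surfaces that depend only on $x_1$ shows that some condition like (G2) is needed when $d\ge2$.

## 3. Properties of Crossings

A *rectangle* $R$ is a closed two-dimensional rectangle in $D$ with sides parallel to coordinate axes and one side designated as the bottom. Its height is denoted by $h$. A *crossing* is a simple polygonal arc from the bottom to the top that meets $\partial R$ only at its endpoints and avoids the corners. Disjoint crossings are ordered from left to right, written $\gamma<\gamma'$. The area $A(\gamma)\in(0,1)$ to the left of $\gamma$ is strictly increasing in this order.

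For continuous $f$, let $N(f)$ be the supremum of the number of sign changes along finite sequences $\gamma_1<\cdots<\gamma_r$ of crossings on which $f$ has no zero. Put

$$S^+(f)=\{A(\gamma):f>0\text{ on }\gamma\},\qquad S^-(f)=\{A(\gamma):f<0\text{ on }\gamma\}.$$

A *gap* of $f$ is a bounded component of $\mathbb R\setminus\overline{S^-(f)}$ that meets $S^+(f)$. A short gap corresponds to a positive crossing squeezed between two negative ones.

Such a crossing is fragile, since lowering $f$ slightly at any one of many places destroys it. The first lemma limits how fragile a monotone event can be. A set $B\subset C(D)$ is *increasing* if $f\in B$ and $g\ge f$ imply $g\in B$.

**Lemma 1.** *Let $X$ be a continuous Gaussian process on $D$ and $B$ an increasing Borel set. If $\varphi_1,\ldots,\varphi_r\ge0$ and $\|\varphi_i\|\le\eta\le1/2$, then*

$$\sum_{i=1}^rP(X\in B,\ X-\varphi_i\notin B)\le e\,\Big\|\sum_{i=1}^r\varphi_i\Big\|+r\,e^{-1/(4\eta^2)}.$$

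*Also, $P(X\in B,\ X-\varphi\notin B)\le\|\varphi\|$ for any $\varphi\ge0$.*

In the sequel, $C$ denotes constants that may change from line to line. They do not depend on the rectangle, or on a constant added to the process.

**Theorem 2.** *Let $X$ satisfy (G). There is a $\kappa\in(0,1)$ such that, for every rectangle and $0<v\le1$,*

$$\mathbb E\,\#\{\text{gaps of }X\text{ of length at most }v\}\le Ch^{-C}v^\kappa.\tag{3.1}$$

*Moreover, $\mathbb EN(X)\le Ch^{-C}$.*

We next show how signs are recovered from absolute values. Call $f$ *$\delta$-regular* on $R$ if the following holds for both $g=f$ and $g=-f$. Whenever $\gamma_1<\gamma_2<\gamma_3$, with $g>2\delta$ on $\gamma_1\cup\gamma_3$ and $g<2\delta$ on $\gamma_2$, there is a crossing between $\gamma_1$ and $\gamma_3$ on which $g<-3\delta$.

**Proposition 3.**

(a) *If $X$ satisfies (G) and $0<\delta\le1$, then $X$ is $\delta$-regular on $R$ outside an event of probability at most $Ch^{-C}\delta^{\kappa/2}$.*

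(b) *Let $f,f'$ be $\delta$-regular on $R$, with $\big||f|-|f'|\big|\le\delta$ on $R$. Let $\gamma<\gamma'$ be crossings on which $|f|>3\delta$ and $|f'|>3\delta$. Then $f$ has the same sign on $\gamma$ and $\gamma'$ if and only if $f'$ does.*

For $k\ge3$ we must also avoid the places where three surfaces nearly meet. Let

$$w(x)=\min_{a,b,c\ \rm distinct}\ \max\{|\theta_a(x)-\theta_c(x)|,\ |\theta_b(x)-\theta_c(x)|\},$$

with $w=\infty$ if $k=2$.

**Proposition 4.** *There is a $K_0$ such that, for all sufficiently small $t$ and every rectangle $R$, the following holds with probability at least $1-t$. Every path in $R$ of diameter at least $t$ contains a point where $w>t^{K_0}$.*

Theorem 2 also has a geometric consequence, which is not needed later.

**Corollary 5.** *Let $d=2$ and let $X$ satisfy (G). Almost surely,*

(a) *for each $r>0$, only finitely many components of $\{X\ne0\}$ have diameter greater than $r$;*

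(b) *every compact connected subset of $\{X=0\}$ is locally connected, and hence arcwise connected.*

*The same holds for the Brownian sheet on a closed square in the open positive quadrant.*

In particular, the zero set contains a Jordan arc whenever the field takes both signs. Dalang and Mountford (1996) showed that any such arc of the Brownian sheet is nowhere differentiable, and Dalang and Mountford (2001) constructed such arcs for additive Brownian motion.

## 4. Model Identifiability and Posterior Contraction

**Model identifiability.** Our main result passes from the local distance to the global one.

**Theorem 6.** *Let $d\ge2$, and let $\theta_1,\ldots,\theta_k$ be independent and satisfy (G) with common exponents.*

(a) *There is a $K_1$ such that, for every sufficiently small $\epsilon>0$, there is a Borel set $\mathcal C_\epsilon$ with $G(\mathcal C_\epsilon)\ge1-\epsilon$ for which*

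$$\theta,\theta'\in\mathcal C_\epsilon,\quad\Delta_{\rm loc}(\theta,\theta')\le\epsilon^{K_1}\quad\Longrightarrow\quad\Delta_{\rm glob}(\theta,\theta')\le\epsilon.$$

(b) *There is a Borel set $\mathcal C$ with $G(\mathcal C)=1$ and the following property. If $\theta,\theta'\in\mathcal C$ and $\{\theta_1(x),\ldots,\theta_k(x)\}=\{\theta'_1(x),\ldots,\theta'_k(x)\}$ for a dense set of $x$, then $\theta'$ is a permutation of $\theta$.*

Some restriction to a set such as $\mathcal C$ is unavoidable, since the pointwise order statistics of $\theta$ have the same unordered values as $\theta$.

**Corollary 7.** *Let $\theta,\theta'\in\mathcal C$, and let $\mathbf p,\mathbf p'$ give positive probability to every label at every location. If $(\theta,\mathbf p,\tau)$ and $(\theta',\mathbf p',\tau')$ have the same marginals (2.1) for a dense set of $x$, then $\tau=\tau'$ and $\theta'$ is a permutation of $\theta$.*

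No use is made of unequal weights or of the dependence between labels at nearby locations. Either can help when it is known to be present, but the corollary shows that neither is needed.

**Posterior contraction.** Let $x_1,x_2,\ldots$ be a fixed dense sequence in $D$, and put $r_m=\sup_x\min_{t\le m}|x-x_t|$. At each of $x_1,\ldots,x_m$ we have $n$ observations that are conditionally i.i.d. from (2.1). The dependence across sites is unrestricted. This covers $n$ subjects observed at all $m$ sites, and also $nm$ subjects each observed at a single site.

**Theorem 8.** *Assume the conditions of Theorem 6, and fix $M,b>0$. There is a $\vartheta>0$ such that the following hold with $\epsilon_{n,m}=(r_m+1/n)^\vartheta$.*

(a) *Let $\Pi$ be a prior on $(\theta,\mathbf p,\tau)$ under which $\theta\sim G$, $\tau\le M$, and $\Pi(\mathbf p_x(j)\le t)\le Ct^b$ for all $x,j,t$. Draw the parameter from $\Pi$ and the data from the model. Then, when $n$ and $m$ are both large,*

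$$\mathbb E\,\Pi\big(\theta':\Delta_{\rm glob}(\theta',\theta)>\epsilon_{n,m}\ \big|\ \text{data}\big)\le4\epsilon_{n,m}.$$

(b) *There are estimators $\hat\theta$ with the following property. For $G$-almost every $\theta$ and every $p_0>0$, when $n$ and $m$ are both large,*

$$\sup P_{\theta,\mathbf p,\tau}\big(\Delta_{\rm glob}(\hat\theta,\theta)>\epsilon_{n,m}\big)\le\epsilon_{n,m}.$$

*The supremum is over $\tau\le M$ and all labeling laws with $\inf_{x,j}\mathbf p_x(j)\ge p_0$.*

Part (a) applies to the Dirichlet labeling process with fixed $\alpha$, taking $b=\alpha/k$, whatever the spatial dependence in $\mathbf q$. It also applies when $\mathbf p=\mathbf q$. The condition $k^m=O(n)$, under which Nguyen and Gelfand (2011) estimate the $m$-variate density, is not needed to estimate the canonical surfaces.

## 5. Conclusions

For Matérn canonical functions, a second spatial dimension removes any need for a smoothness criterion. A sign change on a line occurs at a point and can be hidden among infinitely many others. In the plane one can count only those sign changes that persist across a strip, and there are finitely many of them.

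The exponents $K_1$ and $\vartheta$ from our proofs are conservative, and we do not claim optimal rates. The posterior statement is an average over the prior. Sharp rates, posterior contraction under each fixed labeling law, and growing $k$ are not addressed.

## Appendix

We use the Cameron-Martin theorem, and Fernique's theorem, by which the Hölder constant in (G1) has moments of all orders (Bogachev (1998)). We also use three planar facts.

- (F1) A crossing between $\gamma$ and $\gamma'$ meets every segment that joins $\gamma$ to $\gamma'$ through the region between them. This follows from the Jordan curve theorem.
- (F2) If $\gamma<\gamma'$ and $f$ has opposite strict signs on them, then for each $\delta>0$ some crossing between them has $|f|<\delta$. To see this, approximate $f$ on the region between them by a piecewise linear function with no zero at a vertex. Its zero set consists of disjoint arcs and loops, avoids $\gamma\cup\gamma'$, and has an odd number of endpoints on the bottom. Hence one arc joins the bottom to the top.
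- (F3) For $0<r\le1$ there are at most $10/r$ rectangles in the unit square, each of height at least $r/5$, such that every open set containing a path of diameter at least $r$ contains a crossing of one of them. Take the strips of height $1/\lceil4/r\rceil$ in both directions, and use polygonal approximation.

**Proof of Lemma 1.** Let $\xi(\varphi)$ be the Paley-Wiener integral. It is linear in $\varphi$ and has law $N(0,\|\varphi\|^2)$. Fix $\varphi\ge0$ with $\sigma=\|\varphi\|\in(0,\infty)$, and put $Z=\xi(\varphi)/\sigma$. Then $X=X_0+Z\varphi/\sigma$ with $X_0$ independent of $Z$. Given $X_0$, the values of $Z$ for which $X\in B$ form an upper half-line, with endpoint $T\in[-\infty,\infty]$. Writing $\Phi$ for the standard normal distribution function,

$$P(X\in B,\ X-\varphi\notin B)=\mathbb E[\Phi(T+\sigma)-\Phi(T)],\qquad\mathbb E[\xi(\varphi)1_B(X)]=\sigma\,\mathbb E\Phi'(T).$$

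The first expression is at most $\sigma$, which proves the last assertion.

Now let $\sigma\le\eta$. If $T\ge-1/\eta$, then $\Phi'(T+u)\le e\,\Phi'(T)$ for $0\le u\le\sigma$. Otherwise $\Phi(T+\sigma)\le\Phi(\eta-1/\eta)\le e^{-1/(4\eta^2)}$. Therefore

$$P(X\in B,\ X-\varphi\notin B)\le e\,\mathbb E[\xi(\varphi)1_B(X)]+e^{-1/(4\eta^2)}.$$

Sum over $\varphi_1,\ldots,\varphi_r$, and use the linearity of $\xi$ and the Cauchy-Schwarz inequality. ∎

**Proof of Theorem 2.**

*Step 1: monotone events.* For $s\in[0,1]$ let

$$B_s=\{f:\operatorname{dist}(s,S^+(f))<\operatorname{dist}(s,S^-(f))\},$$

where the distance to the empty set is infinite. Both distances are upper semicontinuous in $(s,f)$, so the condition is jointly Borel. Raising $f$ enlarges $S^+$ and reduces $S^-$, so $B_s$ is increasing.

Let $J=(s_1,s_2)$ be a gap of $f$, and choose $s_0\in J\cap S^+(f)$. The interval $J^*=((s_1+s_0)/2,(s_0+s_2)/2)$ has length $|J|/2$. We claim that

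$$g\le f,\quad S^+(g)\cap J=\emptyset\quad\Longrightarrow\quad f\in B_s\ \text{ and }\ g\notin B_s\ \text{ for all }s\in J^*.\tag{A.1}$$

Indeed, for such $s$ we have $|s-s_0|<\operatorname{dist}(s,\partial J)=\operatorname{dist}(s,S^-(f))$, so $f\in B_s$. Also, $\operatorname{dist}(s,S^+(g))\ge\operatorname{dist}(s,\partial J)\ge\operatorname{dist}(s,S^-(g))$, so $g\notin B_s$.

*Step 2: scales.* By (G3), choose $H'\in(0,H)$ and $\beta$ with

$$1-H'<\beta<\min(1,H'/\nu),$$

and let $\kappa=H'+\beta-1$. Put

$$\rho=v^\beta,\qquad a=2^{d+3}v^{H'}/h,\qquad\eta=v^{(H'-\beta\nu)/2}.$$

Let $\varphi_i$ be the nonzero functions $\varphi_{\rho,i}$, of which there are at most $C\rho^{-d}$. For $v\le v_0:=h^{C_0}/C_0$, with $C_0$ large, they have the following properties.

1. They are nonnegative and sum to one.
2. On $R$, each is supported in a horizontal strip of height $2\rho$.
3. On any horizontal segment in $R$ of length at most $4v/h$, some $\varphi_i$ is everywhere at least $2^{-d-1}$.
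4. $\|a\varphi_i\|\le\eta\le1/2$.

Property 3 holds because at each point some $\varphi_i$ is at least $2^{-d}$, the gradients are $O(1/\rho)$, and $\beta<1$. Property 4 follows from (G2) and $\beta\nu<H'$.

*Step 3: a short gap can be destroyed in many places.* Let $E_v$ be the event that the Hölder constant of $X$ is at most $v^{H'-H}$. On $E_v$, let $J$ be a gap of $X$ with $v/2<|J|\le v$. The endpoints of $J$ lie in $\overline{S^-(X)}$. Hence there are negative crossings $\gamma,\gamma'$ with

$$J\subset(A(\gamma),A(\gamma')),\qquad A(\gamma')-A(\gamma)\le2v.$$

A positive crossing with area in $J$ is disjoint from both and lies between them. In particular, $\gamma<\gamma'$.

The region between $\gamma$ and $\gamma'$ has area at most $2v$. For a set of heights of measure at least $h/2$, its horizontal section therefore has length at most $4v/h$. Each such section contains a segment joining $\gamma$ to $\gamma'$: moving from the left, take the first point of $\gamma'$ and the last point of $\gamma$ before it. Since $X$ is negative at the endpoints, on this segment

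$$X<v^{H'-H}(4v/h)^H\le4v^{H'}/h=2^{-d-1}a.$$

By property 3, $X-a\varphi_i<0$ on the segment for some $i$. A positive crossing of $X-a\varphi_i$ with area in $J$ would lie between $\gamma$ and $\gamma'$, and would meet the segment by (F1). Thus $S^+(X-a\varphi_i)\cap J=\emptyset$. By property 2, at least $h/(4\rho)$ distinct indices $i$ arise in this way.

*Step 4: counting.* Let $n_v$ be the number of gaps with length in $(v/2,v]$. Gaps are disjoint, so (A.1) gives

$$n_v1_{E_v}\cdot\frac v4\cdot\frac h{4\rho}\le\int_0^1\sum_i1\{X\in B_s,\ X-a\varphi_i\notin B_s\}\,ds.$$

By Lemma 1 and properties 1 and 4, the right side has mean at most

$$e\,a\|1\|+C\rho^{-d}e^{-1/(4\eta^2)}\le Ca.$$

So $\mathbb E\,n_v1_{E_v}\le Ca\rho/(vh)\le Ch^{-2}v^\kappa$. Also $n_v\le2/v$, and $P(E_v^c)\le Cv^2$ by Fernique's theorem. Hence $\mathbb En_v\le Ch^{-2}v^\kappa$. Summing over $v,v/2,v/4,\ldots$ proves (3.1) for $v\le v_0$. At most $1/v_0$ gaps are longer than $v_0$, so (3.1) holds for all $v\le1$ after enlarging $C$.

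Finally, $S^+(f)$ is disjoint from $\overline{S^-(f)}$. Indeed, a positive crossing bisects a small disc on which $f>0$, and one half of this disc lies between it and any negative crossing. In an ordered sequence of crossings, every positive run flanked by negative crossings therefore gives a different gap. Thus $N(f)\le2\,\#\{\text{gaps}\}+2$, and (3.1) with $v=1$ completes the proof. ∎

**Proof of Proposition 3.** (a) By symmetry it suffices to treat a failure for $g=X$, with crossings $\gamma_1<\gamma_2<\gamma_3$. Let $f=2\delta-X$. Then $A(\gamma_2)$ lies in a gap $J\subset(A(\gamma_1),A(\gamma_3))$ of $f$. No crossing between $\gamma_1$ and $\gamma_3$ has $X<-3\delta$, so $S^+(f-5\delta)\cap J=\emptyset$.

By Theorem 2, $f$ has a gap of length at most $\sqrt\delta$ with probability at most $Ch^{-C}\delta^{\kappa/2}$. If instead $|J|>\sqrt\delta$, then by (A.1) the set

$$\{s\in[0,1]:f\in B_s,\ f-5\delta\notin B_s\}$$

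has measure at least $\sqrt\delta/2$. Its expected measure is at most $5\delta\|1\|$ by Lemma 1. This case therefore has probability at most $C\sqrt\delta$.

(b) For $g\in\{f,f'\}$, let $n(g)$ be the largest number of sign changes of $g$ along sequences $\gamma=\gamma_0<\cdots<\gamma_r=\gamma'$ on which $|g|>2\delta$. It is finite, by uniform continuity on the bottom side. It is even exactly when $g$ has the same sign on $\gamma$ and $\gamma'$. By symmetry, it suffices to show $n(f')\ge n(f)$ when $n(f)\ge1$.

Take an optimal sequence for $f$, and delete terms so that the signs alternate and the two ends are kept. Using the regularity of $f$, replace the interior terms one at a time by crossings of the same sign on which $|f|>3\delta$. Now $|f'|>2\delta$ on every term. By (F2), between consecutive terms there is a crossing with $|f|<\delta$, and so with $|f'|<2\delta$. If $f'$ has the same sign on these two terms, its regularity supplies a crossing between them of the opposite sign, with $|f'|>3\delta$. Each consecutive pair thus contributes at least one sign change of $f'$. ∎

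**Proof of Proposition 4.** Assume $k\ge3$. Fix distinct $a,b,c$ and put $f_1=\theta_a-\theta_c$, $f_2=\theta_b-\theta_c$. We first show that, for any rectangle and $\delta\le1$,

$$P(\text{some crossing has }|f_1|<\delta\text{ and }|f_2|<\delta)\le Ch^{-C}\sqrt\delta.\tag{A.2}$$

Let $V$ be the set of $z\in[-1,1]^2$ for which some crossing has $|f_1-z_1|<\delta$ and $|f_2-z_2|<\delta$. Take a maximal subset of $V$ whose points are at least $4\delta$ apart in the maximum norm, and let $q$ be its size. The area of $V$ is at most $64\delta^2q$.

The $q$ corresponding crossings are disjoint, and hence ordered. For two consecutive ones, there are an $l\in\{1,2\}$ and an interval of levels $u\in[-1,1]$, of length $2\delta$, for which $f_l-u$ has opposite signs on them. Hence

$$2\delta(q-1)\le\int_{-1}^1\{N(f_1-u)+N(f_2-u)\}\,du.$$

By Theorem 2, $\int P(z\in V)\,dz\le Ch^{-C}\delta$. Shifting $\theta_a$ and $\theta_b$ by constants, the Cameron-Martin formula and the Cauchy-Schwarz inequality give $P(0\in V)^2\le C\,P(z\in V)$ for all $z\in[-1,1]^2$. This proves (A.2).

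We may take $R$ to be a unit square. List the maxima in the definition of $w$ as $w_1,\ldots,w_Q$. Let $t_0=t$ and $t_{l+1}=t_l^K$. For large $K$ and small $t$, by (A.2), (F3) and Fernique's theorem, the following hold with probability at least $1-t$:

- all Hölder constants are at most $1/t$;
- for each $l\le Q$, no path of diameter at least $t_{2l-2}$ lies in $\{w_l<t_{2l-1}\}$.

On this event, a path of diameter at least $t_{2l-2}$ contains a point with $w_l\ge t_{2l-1}$. Follow the path from that point, in a suitable direction, until it first reaches distance $t_{2l}$. This gives a subpath of diameter at least $t_{2l}$ on which

$$w_l\ge t_{2l-1}-2t_{2l}^H/t>t_{2l}.$$

Applying this successively for $l=1,\ldots,Q$ gives a subpath on which $w>t_{2Q}$. Take $K_0=K^{2Q}$. ∎

**Proof of Corollary 5.** Consider the countably many strips in (F3). Almost surely, on each of them $N(X)<\infty$ and, by the Borel-Cantelli lemma, $X$ is $2^{-l}$-regular for all large $l$.

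(a) Suppose that $q$ distinct components contain crossings of one strip, and choose one crossing from each. Take two consecutive ones with the same sign. Apply (F2) to the continuous function equal to $|X|$ on the first component and to $-|X|$ elsewhere. It gives crossings between the two on which $|X|$ is arbitrarily small. Regularity then gives one of the opposite sign. So $q\le N(X)+1$, and (F3) proves (a).

(b) Let $W$ be a finite union of open rational discs, intersected with a strip, that contains a crossing. Put $T_W(f)=\sup_{\gamma\subset W}\min_\gamma f$. Then $T_W(f+u)=T_W(f)+u$, and the laws of $X+u$ are all equivalent. An atom of $T_W(X)$ at zero would thus produce an atom at every real number. Hence, almost surely, $T_W(X)\ne0$ and $T_W(-X)\ne0$ for all such $W$.

We use three facts about continua, that is, compact connected metric spaces (Nadler (1992, Chapters 5 and 8)). A continuum that is not locally connected contains infinitely many disjoint subcontinua with diameters bounded below. A continuum that traverses a strip has a subcontinuum within the strip joining its bottom and top. A locally connected continuum is arcwise connected.

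If (b) fails, then some strip has, for every $q$, $q$ disjoint continua of zeros joining its bottom and top. Enclose them in disjoint connected sets $W_1,\ldots,W_q$ of the above form. Then $T_{W_i}(\pm X)\ge0$, so these quantities are positive. Each $W_i$ therefore contains a positive and a negative crossing. No crossing in another $W_j$ lies between these two, since $W_i$ is connected. So $N(X)\ge q$ for every $q$, a contradiction.

The proofs of Theorem 2 and Proposition 3 use (G2) only through $\|1\|<\infty$, properties 1-4, and the bound on the number of the $\varphi_i$. For the Brownian sheet on a square away from the axes, $\|1\|<\infty$. Take $\varphi_i=\psi(y/\rho-i)$, where $y$ is the vertical coordinate of the strip. These functions have norm $O(\rho^{-1/2})$, so the proofs apply with $\nu=1/2$ and $H\in(1/3,1/2)$. ∎

**Proof of Theorem 6.** (a) It suffices to treat $\epsilon$ of the form $2^{-i}$. Let $K\ge K_0$ be a large integer, and put

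$$\epsilon_0=\epsilon,\qquad\epsilon_{l+1}=\epsilon_l^K\quad(0\le l\le7),\qquad\delta=\epsilon_8.$$

Call $D\cap\epsilon_1\mathbb Z^d$ the *coarse* lattice and $D\cap\epsilon_5\mathbb Z^d$ the *fine* lattice. For each coarse edge, fix a rectangle of height $\epsilon_3$ with that edge as its bottom. For each fine edge, fix one of height $\epsilon_7$. This is possible because $d\ge2$. Consider the following conditions.

- (i) Every $\theta_j$ has Hölder constant at most $1/\epsilon$.
- (ii) For $a\ne b$, $|\theta_a-\theta_b|$ exceeds $\epsilon_2$ on the coarse lattice and $\epsilon_6$ on the fine lattice.
- (iii) Every bottom-to-top path in a coarse rectangle contains a point where $w>\epsilon_4$.
- (iv) For $a\ne b$, $\theta_a-\theta_b$ is $\delta$-regular on every fine rectangle.

By Fernique's theorem, the lower bound on variances, Proposition 4 and Proposition 3(a), they hold outside an event of probability at most

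$$C\big\{\epsilon^2+\epsilon_1^{-d}\epsilon_2+\epsilon_5^{-d}\epsilon_6+\epsilon_1^{-d}\epsilon_3+\epsilon_5^{-d}\epsilon_7^{-C}\delta^{\kappa/2}\big\}.$$

This is at most $\epsilon$ for large $K$ and small $\epsilon$. Let $\mathcal C_\epsilon$ be the complement of that event. By (i), we may also assume that

$$|\theta_j(x)-\theta_j(y)|\le\epsilon_l/100\quad\text{if }|x-y|\le2d\,\epsilon_{l+1}.\tag{A.3}$$

Let $\theta,\theta'\in\mathcal C_\epsilon$ with $\Delta_{\rm loc}(\theta,\theta')\le\delta/2$. At a fine point $x$, let $\pi_x$ be the permutation for which $\theta'_{\pi_x(j)}(x)$ has the same rank as $\theta_j(x)$. Call $x$ *good* if $w(x)>\epsilon_4/2$, where $w$ is computed from $\theta$.

*If $x$ is good and $[x,y]$ is a fine edge, then $\pi_x=\pi_y$.* Group adjacent ranks whose $\theta$-values at $x$ differ by at most $\epsilon_4/2$. Since $x$ is good, each group has one or two ranks. Different groups are more than $\epsilon_4/2$ apart for $\theta$, and more than $\epsilon_4/2-\delta$ apart for $\theta'$. By (A.3), each surface of either tuple stays in its group of ranks throughout the rectangle of $[x,y]$. This settles the groups of size one.

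For a group occupied by $\theta_a$ and $\theta_b$, let $f=\theta_a-\theta_b$ and $f'=\theta'_{\pi_x(a)}-\theta'_{\pi_x(b)}$. On the rectangle, $|f|$ and $|f'|$ are the spacings between the same two ranks, so they differ by at most $\delta$. Consider the vertical crossings at distance $\epsilon_7$ from the left and right sides. By (ii) and (A.3), $|f|$ and $|f'|$ exceed $\epsilon_6/2>3\delta$ on each, and their signs there are those at the nearer of $x$ and $y$. Since $f$ and $f'$ agree in sign at $x$, Proposition 3(b) shows that they agree at $y$. Thus $\pi_x=\pi_y$.

*If $[x,y]$ is a coarse edge, then $\pi_x=\pi_y$.* Consider the fine points in its rectangle. Those on the left and right sides are good, by (ii) and (A.3). By square lattice duality (Kesten (1982, Chapter 2)), either a nearest-neighbor path of good points joins these sides, or a path of points that are not good, with diagonal steps allowed, joins the bottom to the top. In the second case, (A.3) gives $w<\epsilon_4$ along the interpolated path, contrary to (iii). So $x$ and $y$ are joined by a path of good points, and $\pi_x=\pi_y$.

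Hence $\pi_x$ equals one permutation $\pi$ on the whole coarse lattice. By (A.3), $|\theta_j-\theta'_{\pi(j)}|\le\delta/2+\epsilon/50\le\epsilon$ on $D$. Since $\delta/2\ge\epsilon^{K^8+1}$, this proves (a).

(b) Let $\mathcal C=\liminf_i\mathcal C_{2^{-i}}$, which has probability one by the Borel-Cantelli lemma. By (ii), each $\theta\in\mathcal C$ has $k$ distinct values on a dense open set. Under the hypothesis, the order statistics of $\theta$ and $\theta'$ therefore agree on a dense set, and so everywhere. Thus $\Delta_{\rm loc}=0$, and (a) gives $\Delta_{\rm glob}=0$. ∎

**Proof of Corollary 7.** A finite normal mixture determines its mixing distribution on means and variances (Teicher (1963)). Since all weights are positive, (2.1) determines $\tau$ and the set $\{\theta_1(x),\ldots,\theta_k(x)\}$. Apply Theorem 6(b). ∎

**Proof of Theorem 8.** Let $\epsilon$ be a small power of $1/2$. Put $\delta_0=\epsilon^{K_1}$ and $\delta_{l+1}=\delta_l^K$ for $0\le l\le3$, with $K$ large. Suppose that $r_m+1/n\le\delta_4$.

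Take the shortest initial segment of $x_1,x_2,\ldots$ that is $\delta_1$-dense, and let $D_0$ be a maximal $\delta_1$-separated subset of it. Then $D_0$ depends only on $\epsilon$, consists of observed sites, is $2\delta_1$-dense, and has at most $C\delta_1^{-d}$ points. Call a parameter *admissible* if

- $\theta\in\mathcal C_\epsilon$ and $\tau\le M$;
- the supremum norms and Hölder constants of the $\theta_j$ are at most $1/\epsilon$;
- at every $x\in D_0$, the values $\theta_j(x)$ are at least $\delta_2$ apart and all $\mathbf p_x(j)\ge\delta_2$.

Under the prior in (a), admissibility fails with probability at most

$$\epsilon+C\epsilon^2+C\delta_1^{-d}(\delta_2+\delta_2^b)\le3\epsilon/2.$$

By *moments* we mean those of orders $1,\ldots,2k$ at the sites of $D_0$. Given an admissible parameter, Chebyshev's inequality shows that all empirical moments are within $\delta_3$ of their means, except with probability

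$$C\delta_1^{-d}\epsilon^{-4k}/(n\delta_3^2)\le\epsilon/2.$$

*Two admissible parameters whose moments differ by at most $3\delta_3$ satisfy $\Delta_{\rm glob}\le\epsilon$.* We use the moment argument of Lindsay (1989); see also Wu and Yang (2020). Assume $\sigma^2:=\tau'^2-\tau^2\ge0$, fix $x\in D_0$, and let $Q(u)=\prod_j(u-\theta_j(x))$. Let $Z$ be standard normal. There is a polynomial $\tilde Q$ of degree $2k$, with coefficients bounded by $C\epsilon^{-2k}$, such that $\mathbb E\tilde Q(u+\tau Z)=Q(u)^2$ for all $u$. Its mean under the first mixture is zero. Its mean under the second is therefore

$$\sum_j\mathbf p'_x(j)\,\mathbb EQ(\theta'_j(x)+\sigma Z)^2\le\zeta:=C\epsilon^{-2k}\delta_3.$$

Since $Q$ is monic, the leading term of its Hermite expansion gives $\mathbb EQ(u+\sigma Z)^2\ge k!\,\sigma^{2k}$. Hence $\sigma\le\zeta^{1/(2k)}$. Let $e_j$ be the distance from $\theta'_j(x)$ to the nearest root of $Q$. Restricting to $|Z|\le1$ gives $\tfrac12\delta_2(e_j-\sigma)_+^{2k}\le\zeta$. So $e_j\le\delta_2/3$ when $K$ is large. The values $\theta'_j(x)$ are $\delta_2$-separated, so their nearest roots are distinct. By Hölder continuity,

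$$\Delta_{\rm loc}(\theta,\theta')\le\delta_2+2(2\delta_1)^H/\epsilon\le\delta_0,$$

and Theorem 6(a) proves the claim.

For (a), a posterior draw has the same joint law with the data as the true parameter. Each is admissible, with moments within $\delta_3$ of the empirical ones, except with probability $2\epsilon$. So the two satisfy $\Delta_{\rm glob}\le\epsilon$ except with probability $4\epsilon$.

For (b), list a countable dense subset of the admissible triples $(\theta,(\mathbf p_x)_{x\in D_0},\tau)$. Let $\hat\theta$ come from the first triple whose moments are within $2\delta_3$ of the empirical ones, and set $\hat\theta=0$ if there is none. By the Borel-Cantelli lemma, $G$-almost every $\theta$ meets its admissibility conditions for all small $\epsilon=2^{-i}$. The condition on the weights holds once $\delta_2\le p_0$. A suitable triple then exists, and the claim applies, except with probability $\epsilon/2$.

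Finally, choose $\epsilon=2^{-i}$ in $(\epsilon_{n,m}/2,\epsilon_{n,m}]$. If $\vartheta$ is small enough, then $r_m+1/n\le(2\epsilon)^{1/\vartheta}\le\delta_4$, as required. ∎
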